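\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand\thesection{S-\arabic{section}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\St}{\operatorname{St}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Necessary and Sufficient Conditions for Irreducibility and Small Sets in Additive TMCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In what follows DB stands for Dutta and Bhattacharya (2013). Theorem 1 of DB states that additive transformation-based MCMC (TMCMC) on $\R^k$ is Lebesgue-irreducible and aperiodic, and that all compact sets are small. It assumes that the target is bounded above and away from zero on compact sets, and that the step $\e$ has a positive density.

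We determine exactly when these conclusions hold. Theorem \ref{thm:main} gives a necessary and sufficient one-step condition, valid for every target density and every step density. Theorem \ref{thm:star} describes geometrically the closed sets on which a target may be allowed to vanish. Theorem \ref{thm:kakeya} shows that for generic scales the critical dimension of such a set is the Kakeya dimension. Theorem \ref{thm:analytic} removes the positivity assumption for all analytic and quasianalytic targets, and finds the exact condition on the law of $\e$. Theorem \ref{thm:nonqa} shows that positivity cannot be removed in any other Denjoy--Carleman class.

\section{The additive TMCMC kernel and detailed balance}

Let $k\ge2$, let $\lambda$ be Lebesgue measure, and let $B_R$ be the closed ball of radius $R$ about $0$. The target is a Borel probability density $\pi:\R^k\to[0,\infty)$. Put $\Omega=\{\pi>0\}$ and $Z=\R^k\setminus\Omega$. For scales $a\in(0,\infty)^k$, the set of moves is
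\[
D=\{z\circ a:\ z\in\{-1,1\}^k\},\qquad z\circ a=(z_1a_1,\ldots,z_ka_k).
\]
It is symmetric and spans $\R^k$.

From $x$, the chain picks $v\in D$ with probability $p_v>0$ and independently draws $\e$ from a law $G$ on $(0,\infty)$. It accepts $y=x+\e v$ with probability
\[
\alpha_v(x,y)=\min\Big\{1,\frac{p_{-v}\pi(y)}{p_v\pi(x)}\Big\}.
\]
Let $K$ be the resulting kernel, $p=\min_vp_v$, and $m(x,y)=\min\{1,\pi(y)/\pi(x)\}$. As usual, $\alpha_v(x,y)=m(x,y)=1$ when $\pi(x)=0$. We shall repeatedly use
\begin{gather}
p\,m(x,y)\le p_v\alpha_v(x,y)\le m(x,y),\label{eq:m}\\
K(x,B)\le \one_B(x)+\sum_{v\in D}p_v\int\one_B(x+\e v)\,G(d\e).\label{eq:dom}
\end{gather}
The quantity $\pi(x)p_v\alpha_v(x,y)=\min\{p_v\pi(x),p_{-v}\pi(y)\}$ is unchanged by $(x,y,v)\mapsto(y,x,-v)$. So detailed balance holds also when $\pi$ has zeros. Moreover $K(x,\Omega)=1$ for $x\in\Omega$.

\section{Convergence properties of additive TMCMC for an arbitrary target}

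We use the terminology of Meyn and Tweedie (1993).

\begin{definition}[Irreducibility and aperiodicity]
The chain is $\varphi$-irreducible if $\sum_{n\ge1}K^n(x,B)>0$ for every $x\in\R^k$ and every Borel $B$ with $\varphi(B)>0$. It is then aperiodic if there are no $d\ge2$ disjoint nonempty Borel sets, covering $\varphi$-almost all of $\R^k$, through which it passes cyclically with probability one.
\end{definition}

\begin{definition}[Small and petite sets]
A Borel set $E$ is small, in $n$ steps, if $K^n(x,\cdot)\ge c\nu$ for all $x\in E$, for some $c>0$ and some probability measure $\nu$. It is petite if this holds with a mixture $\sum_nb_nK^n$ in place of $K^n$.
\end{definition}

\begin{definition}[Property (P)]
The chain has property (P) if it is $\pi$-irreducible and aperiodic and every compact subset of $\R^k$ is small.
\end{definition}

When $\pi>0$ almost everywhere, (P) is exactly the conclusion of DB's theorem.

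\begin{lemma}\label{lem:basic}
The following hold for every $\pi$ and $G$.
\begin{enumerate}
\item[(i)] $K(x,\{x\})>0$ on a set of positive $\pi$-measure. Hence a $\pi$-irreducible chain is aperiodic.
\item[(ii)] If $K^n(x,\cdot)\ge c\nu$ on $E$ and $\lambda(E)>0$, then $\nu\ll\lambda$.
\item[(iii)] $\pi$ is bounded on every small set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise, for every $v$ and $G$-almost every $\e$, we have $p_v\pi(x)\le p_{-v}\pi(x+\e v)$ for $\lambda$-almost every $x$. Integrating for $v$ and for $-v$ gives $p_v=p_{-v}$, and then the inequality is an equality almost everywhere. But a probability density cannot be periodic.

(ii) By \eqref{eq:dom}, $c\nu(B)\lambda(E)\le\int K^n(x,B)\,dx\le2^n\lambda(B)$.

(iii) Choose $T$ such that $B=\{\pi\le T\}$ has $\nu(B)>0$, and put $u_j(x)=\pi(x)K^j(x,B)$. Since $\pi(x)p_v\alpha_v(x,y)\le p_{-v}\pi(y)$, we have $\sup u_{j+1}\le2\sup u_j$. Thus $c\nu(B)\pi(x)\le u_n(x)\le2^nT$ on the small set.
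\end{proof}

By (iii), the upper bound on $\pi$ assumed in DB is necessary. We now find what replaces the lower bounds.

\subsection{A necessary and sufficient condition}

In this subsection $G$ has a density $g$, on which nothing further is assumed.

\begin{definition}[Flats and flux]
A \emph{flat} is a set $F=x+V$, where $V$ is the span of a subset of $D$. Points are flats, and $F$ is \emph{proper} if $F\ne\R^k$. Let $\lambda_F$ be Lebesgue measure on $F$ (unit mass if $F$ is a point), and put $\gamma_F(dx)=e^{-|x|}\lambda_F(dx)$. The \emph{flux} out of a Borel set $A\subset F$ is
\[
\Phi_F(A)=\sum_{v\in D}\int_A\int_0^\infty m(x,x+\e v)\,\one\{x+\e v\notin A\}\,g(\e)\,d\e\,\gamma_F(dx).
\]
\end{definition}

By \eqref{eq:m}, $p\,\Phi_F(A)\le\int_AK(x,A^c)\gamma_F(dx)\le\Phi_F(A)$. The integrals $\int e^{-|x|/2}\lambda_F(dx)$ are bounded uniformly in $F$, so
\begin{equation}\label{eq:tight}
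\Gamma:=\sup_F\gamma_F(F)<\infty,\qquad \lim_{R\to\infty}\sup_F\gamma_F(F\setminus B_R)=0.
\end{equation}

\begin{lemma}\label{lem:inv}
Let $H$ be a Borel set such that $G\{\e:x+\e v\notin H\}=0$ for all $v\in D$ and $\lambda$-almost all $x\in H$. Then $H$ or its complement is $\lambda$-null.
\end{lemma}

\begin{proof}
By Fubini's theorem, for $G$-almost every $\e$ both $H+\e v$ and $H-\e v$ lie in $H$ up to null sets. So $\e v$ is a period of $\one_H\in L^1_{\rm loc}$. The periods form a closed group. This group meets the line $\R v$ in an uncountable set and therefore contains it. Since $D$ spans $\R^k$, every vector is a period.
\end{proof}

\begin{theorem}\label{thm:main}
For any target density $\pi$ and any step density $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] The chain has property (P).
\item[(b)] Every bounded Borel subset of $\Omega$ is small.
\item[(c)] Both of the following hold.
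\begin{enumerate}
\item[(C1)] $\Phi_{\R^k}(A)>0$ for every Borel $A\subset\Omega$ with $0<\pi(A)<1$.
\item[(C2)] For each $\delta>0$ there is $\eta>0$ such that $\Phi_F(A)\ge\eta$ for every proper flat $F$ and every Borel $A\subset F\cap\Omega$ with $\gamma_F(A)\ge\delta$.
\end{enumerate}
\end{enumerate}
If $\pi>0$ almost everywhere, then (C1) always holds, so the conclusion of DB's theorem is equivalent to (C2).
\end{theorem}

\begin{proof}
The last assertion follows from Lemma \ref{lem:inv}, and (a) clearly implies (b).

\medskip\noindent\emph{(b) implies (C1).}
Suppose that $A\subset\Omega$ has zero flux and $0<\pi(A)<1$. Then $K\one_A=1$ $\pi$-almost everywhere on $A$. Invariance of $\pi$ gives $K^n\one_A=\one_A$ $\pi$-almost everywhere, for all $n$. Choose $x\in A$ and $y\in\Omega\setminus A$ at which all these identities hold. Then $\{x,y\}$ is not small.

\medskip\noindent\emph{(b) implies (C2).}
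Fix $\delta$. Choose $R$ such that $\gamma_F(F\setminus B_R)\le\delta/2$ for all $F$ and $\lambda(\Omega\cap B_R)>0$. By (b) and Lemma \ref{lem:basic}(ii), there are $n$ and $c>0$ with $K^n(x,F^c)\ge c$ for all $x\in\Omega\cap B_R$ and all proper flats $F$.

Let $F=x_0+V$ and $A$ be as in (C2). Start the chain from the restriction of $\gamma_F$ to $A\cap B_R$, which has mass at least $\delta/2$. Let $\xi_i$ be its distribution at time $i$ on the event that it has not yet left $A$. Moves with $v\notin V$ leave $F$, and translations along $V$ preserve $\lambda_F$. So \eqref{eq:dom} gives $\xi_i\le2^i\lambda_F$. Also, for $i\le n$,
\[
\xi_i(B_T^c)\le\tau(T):=\Gamma\,\Pr\{R+|a|(\e_1+\cdots+\e_n)>T\},
\]
where the $\e_i$ are independent with law $G$. Summing over the time of the first exit from $A$,
\[
\frac{c\delta}{2}\le\sum_{i<n}\int_AK(x,A^c)\,\xi_i(dx)\le n\tau(T)+2^ne^T\Phi_F(A).
\]
Choosing $T$ with $n\tau(T)\le c\delta/4$ proves (C2).

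\medskip\noindent\emph{(c) implies (a).}
First note that (C2) extends to all Borel $A\subset F$. If $\gamma_F(A\cap Z)\ge\delta/2$, any $v\notin V$ contributes at least $\delta/2$ to $\Phi_F(A)$. Otherwise $\gamma_F(A\cap\Omega)\ge\delta/2$, and $\Phi_F(A)\ge\Phi_F(A\cap\Omega)$ because $m=0$ on $\Omega\times Z$.

\smallskip\emph{Step 1: one transition covers a new set of definite size.}
We claim that for each $\delta>0$ there is $\theta=\theta(\delta)\in(0,1]$ with the following property. If $F=x_0+V$ is proper, $A\subset F$ and $\gamma_F(A)\ge\delta$, then there are $v\in D$ and a Borel set $B\subset F'\setminus A$, where $F'=F+\R v$, such that
\begin{equation}\label{eq:grow}
\gamma_{F'}(B)\ge\theta,\qquad (\gamma_F|_A)K\ge\theta\,\gamma_{F'}|_B.
\end{equation}

Let $\eta$ be given by the extended form of (C2), and put $\eta'=2^{-k-1}\eta$. Some $v$ contributes at least $2\eta'$ to $\Phi_F(A)$. Put $g_L=\min(g,L)\one_{(0,L]}$, with $L$ so large that $\Gamma\int(g-g_L)\le\eta'$. The measure
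\[
\sigma(W)=\int_A\int m(x,x+\e v)\,\one_{W\setminus A}(x+\e v)\,g_L(\e)\,d\e\,\gamma_F(dx)
\]
is carried by $F'\setminus A$, has mass at least $\eta'$, and satisfies $p\sigma\le(\gamma_F|_A)K$.

If $v\in V$, translation invariance of $\lambda_F$ gives $\sigma\le e^{L|a|}\gamma_{F'}$. If $v\notin V$, the map $(x,\e)\mapsto x+\e v$ is injective with Jacobian $\dist(v,V)$, so $\sigma\le Le^{L|a|}\dist(v,V)^{-1}\gamma_{F'}$. There are only finitely many pairs $(v,V)$. Hence $s=d\sigma/d\gamma_{F'}$ is bounded by a constant $C$ independent of $F$ and $A$.

Let $B=\{y\in F'\setminus A:s(y)\ge\eta'/(2\Gamma)\}$. Then $\eta'\le\eta'/2+C\gamma_{F'}(B)$. So \eqref{eq:grow} holds with $\theta=\min\{1,\eta'/(2C),p\eta'/(2\Gamma)\}$.

\smallskip\emph{Step 2: full dimension is reached in a bounded number of transitions.}
Let $E$ be compact and nonempty. Put $\delta_0=\min_Ee^{-|x|}$ and $\delta_{d+1}=\theta(\delta_d)$. Fix $x\in E$ and write $U_j=\sum_{i=0}^jK^i(x,\cdot)$. Consider the statement
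\begin{equation}\label{eq:state}
U_j\ge c\,\gamma_F|_A,\qquad A\subset F,\qquad \dim F=d,\qquad\gamma_F(A)\ge\delta_d .
\end{equation}
It holds with $j=d=0$, $c=1$ and $A=F=\{x\}$.

Suppose it holds with $d<k$, and apply Step 1 with $\delta=\delta_d$. Note that $U_{j+1}\ge U_j$ and $U_{j+1}\ge U_jK$. If $F'=F$, then \eqref{eq:state} holds at time $j+1$ for $A\cup B$, with constant $c\delta_{d+1}$, and the measure of the set has grown by at least $\delta_{d+1}$. If $F'\ne F$, it holds at time $j+1$ for $F'$ and $B$, in dimension $d+1$, again with constant $c\delta_{d+1}$.

The first alternative occurs at most $\Gamma/\delta_{d+1}$ times in dimension $d$. Writing $\gamma=\gamma_{\R^k}$, we obtain $N$ and $c_0>0$, independent of $x\in E$, and Borel sets $A_x$ such that
\begin{equation}\label{eq:reach}
\sum_{i=0}^NK^i(x,\cdot)\ge c_0\,\gamma|_{A_x},\qquad\gamma(A_x)\ge\delta_k\qquad(x\in E).
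\end{equation}

\smallskip\emph{Step 3: irreducibility and aperiodicity.}
Let $\pi(B)>0$ and $H=\{x:K^n(x,B)=0\text{ for all }n\ge0\}$. The chain never leaves $H$, so $H\cap\Omega$ has zero flux. As $H$ misses $B$, (C1) gives $\pi(H)=0$. Thus $\lambda$-almost every point of $H$ lies in $Z$, where every proposal is accepted. By Lemma \ref{lem:inv}, and since $\lambda(B)>0$, the set $H$ is $\lambda$-null.

By \eqref{eq:reach} the chain leaves any $\lambda$-null set with positive probability, from every starting point. So $H$ is empty, and $\sum_{n\ge1}K^n(x,B)=\int K(x,dy)\sum_{n\ge0}K^n(y,B)>0$ for all $x$. Aperiodicity follows from Lemma \ref{lem:basic}(i).

\smallskip\emph{Step 4: smallness.}
The state space of an irreducible chain is an increasing union of petite sets, and if the chain is also aperiodic then every petite set is small (Meyn and Tweedie, 1993, Proposition 5.5.5 and Theorem 5.5.7). Choose a petite set $C$ with $\gamma(C^c)\le\delta_k/2$. By \eqref{eq:reach}, $\sum_{i\le N}K^i(x,C)\ge c_0\delta_k/2$ on $E$. Composing this with the minorization on $C$ shows that $E$ is petite, and hence small.
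\end{proof}

In particular, (P) does not depend on the move probabilities $p_v$. By (b), it is determined by the chain on $\Omega$, where the convention at zeros plays no role. Also, a chain is uniformly ergodic exactly when its state space is small (Meyn and Tweedie, 1993, Theorem 16.0.2). So for bounded $\Omega$, conditions (C1) and (C2) are necessary and sufficient for uniform ergodicity on $\Omega$.

\section{Additive TMCMC for targets with constraints or zeros}

In this section $g>0$ almost everywhere on $(0,\infty)$.

\subsection{The sets on which the target may vanish}

\begin{definition}[Admissible targets]
Let $\Omega$ be open and nonempty. A density is \emph{admissible for} $\Omega$ if it vanishes off $\Omega$, is bounded on compact subsets of $\R^k$, and is bounded away from zero on compact subsets of $\Omega$.
\end{definition}

The targets of DB are those admissible for $\R^k$. Every continuous density is admissible for the set where it is positive.

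\begin{definition}[Stars and linked sets]
The \emph{star} at $x$ is $\St(x)=\bigcup_{v\in D}(x+\R v)$. An open set is \emph{linked} if any two of its components are joined by a finite sequence of components in which consecutive members meet a common line with direction in $D$.
\end{definition}

\begin{theorem}\label{thm:star}
For each nonempty open $\Omega$ there is a continuous density $\pi_\Omega$, positive exactly on $\Omega$, such that for all $a$, $(p_v)$ and $g$ the following are equivalent.
\begin{enumerate}
\item[(a)] (P) holds for every target admissible for $\Omega$.
\item[(b)] (P) holds for $\pi_\Omega$.
\item[(c)] $\Omega$ is linked, and $\St(x)$ meets $\Omega$ for every $x\in\partial\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for an admissible target, (C1) holds exactly when $\Omega$ is linked. If $\Omega$ is not linked, the union of the components that can be joined to a given one violates (C1).

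Conversely, let $A\subset\Omega$ have zero flux. Using both $v$ and $-v$, we get $\one_A(x)=\one_A(x+tv)$ for almost all $(x,t)\in\R^k\times\R$ with $x,x+tv\in\Omega$. Take a parallelepiped in $\Omega$ with edges along a basis from $D$. There $\one_A$ is almost everywhere independent of each coordinate, hence almost everywhere constant. So it is almost everywhere constant on each component. If two components meet a common line with direction $v$, the pairs $(x,t)$ joining them form a nonempty open set, and the two constants agree. Thus $\pi(A)\in\{0,1\}$ when $\Omega$ is linked.

\medskip\noindent\emph{(c) implies (a).}
It remains to check (C2). Given $\delta$, use \eqref{eq:tight} to choose $R$ with $\gamma_F(F\setminus B_R)\le\delta/2$ for all $F$. Put $E=\overline\Omega\cap B_R$. For each $x\in E$ there are $v\in D$ and $\e>0$ with $x+\e v\in\Omega$. As $\Omega$ is open and $E$ is compact, there is a compact $C\subset\Omega$ such that $\sum_vG\{\e:x+\e v\in C\}$ is bounded away from zero on $E$. Also $m$ is bounded away from zero on $E\times C$. So there is $c_1>0$ such that, for all $F=x_0+V$ and $A$ as in (C2),
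\[
c_1\le\sum_v\int_A\int m(x,x+\e v)\one_C(x+\e v)g(\e)\,d\e\,\gamma_F(dx)\le\Phi_F(A)+2^k\lambda_F(A\cap C).
\]
For the last inequality, note that a move either leaves $A$, or has $v\in V$ and lands in $A\cap C$.

Now take $v\notin V$. Every move along $v$ leaves $F$, and $m(x,x+\e v)$ is bounded away from zero for $x\in C$ and all sufficiently small $\e$. Hence $\Phi_F(A)\ge c_2\lambda_F(A\cap C)$, with $c_2>0$ independent of $F$ and $A$. Together the two bounds give $\Phi_F(A)\ge c_1/(1+2^k/c_2)$.

\medskip\noindent\emph{Construction of $\pi_\Omega$.}
Let $f_0(x)=\min\{\dist(x,Z),e^{-|x|}\}$. For $n\ge1$ choose a finite set $X_n\subset\Omega$ such that every point of $\partial\Omega\cap B_n$ is within $4^{-n}$ of $X_n$. Let $W_n\subset\Omega$ be a union of closed balls centred at the points of $X_n$, with diameters summing to at most $2^{-n}$. Take a continuous $f_n$ with $0\le f_n\le2^{-n}$ that equals $2^{-n}$ on $X_n$ and vanishes off $W_n$. Then $f=\sum_{n\ge0}f_n$ is continuous, integrable, and positive exactly on $\Omega$. Put $\pi_\Omega=f/\int f$. Clearly (a) implies (b).

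\medskip\noindent\emph{(b) implies (c).}
By (C1), $\Omega$ is linked. Suppose that $\St(x_0)\subset Z$ for some $x_0\in\partial\Omega$. For large $n$ take $x_n\in X_n$ with $|x_n-x_0|\le4^{-n}$. All of $\St(x_n)$ is within $4^{-n}$ of $Z$. So for fixed $J$ and large $n$, this star misses $W_1\cup\dots\cup W_J$.

For each $v$, the set of $\e$ with $x_n+\e v\in\bigcup_{j>J}W_j$ has length at most $2^{-J}/|a|$. For all other $\e$ we have $f(x_n+\e v)\le4^{-n}$, while $f(x_n)\ge2^{-n}$, so $m(x_n,x_n+\e v)\le2^{-n}$. Let $n\to\infty$ and then $J\to\infty$. Since $g$ is integrable, $\Phi_{\{x_n\}}(\{x_n\})\to0$. This contradicts (C2).
\end{proof}

\subsection{Generic scales and the dimension of the zero set}

For a fixed $a$, Theorem \ref{thm:star} shows that a zero set of dimension one, namely a single star, can destroy (P). Much larger zero sets are harmless for almost all $a$.

A Besicovitch set is a compact subset of $\R^k$ containing a unit segment in every direction. Let $\kappa_k$ be the infimum of the Hausdorff dimensions of such sets. We use two known facts. First, Besicovitch sets of Lebesgue measure zero exist. Second, a set containing a line segment in each direction from a set of directions of Hausdorff dimension $k-1$ has dimension at least $\kappa_k$ (Keleti and M\'ath\'e, 2022, Theorem 1.1).

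\begin{theorem}\label{thm:kakeya}
\begin{enumerate}
\item[(i)] Let $Z$ be closed with $\dim_HZ<\kappa_k$. For almost every $a\in(0,\infty)^k$, (P) holds for every target admissible for $\R^k\setminus Z$.
\item[(ii)] There is a continuous density, whose zero set is Lebesgue-null and has dimension $\kappa_k$, for which (P) fails for every choice of $a$, $(p_v)$ and $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $Z$ is null. So (C1) holds for every $a$, that is, $\R^k\setminus Z$ is linked. The scales $a$ for which $Z$ contains a star form a $\sigma$-compact cone. If this cone had positive measure, $Z$ would contain lines in a set of directions of positive measure, forcing $\dim_HZ\ge\kappa_k$. Now apply Theorem \ref{thm:star}.

(ii) We follow the Baire category method of K\"orner (2003), Chang et al.\ (2018) and Keleti and M\'ath\'e (2022), applied to all sign patterns at once. Let $\mathbb A=\{a\in[0,\infty)^k:|a|=1\}$. Let $\mathcal K$ be the space of compact sets $\Theta\subset\mathbb A\times\R^k$ that project onto $\mathbb A$. It is complete in the Hausdorff metric. For a sign vector $z$ and $N\in\mathbb N$ put
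\[
L_{z,N}(\Theta)=\{x+t\,z\circ a:\ (a,x)\in\Theta,\ |t|\le N\}.
\]
Let $s=k$ or $s>\kappa_k$, and fix a Besicovitch set $B$ with $\mathcal H^s(B)=0$. The set
\[
\mathcal G_{z,N,s}=\{\Theta\in\mathcal K:\ \mathcal H^s(L_{z,N}(\Theta))=0\}
\]
is a $G_\delta$. Indeed, having a cover of $L_{z,N}(\Theta)$ by open balls with $\sum(\text{diameter})^s<1/j$ is an open condition on $\Theta$.

To see that it is dense, fix $(a_0,x_0)$ and $\eta>0$, and put $u=z\circ a_0$. Let $T$ be the linear map that multiplies $u$ by $4N$ and $u^\perp$ by $\rho>0$. Take $\rho$ so small that $T(B)$ lies within $\eta/2$ of $\R u$. The unit segments of $B$ at angle less than $\pi/3$ to $u$ become segments of length more than $2N$, whose directions fill a neighbourhood of $u$. Since $T(B)$ is bounded, some finite union $B'$ of translates of $T(B)$ contains a translate of each of these segments with midpoint within $\eta$ of $x_0$. The compact set
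\[
\Theta'=\{(a,x)\in\mathbb A\times\R^k:\ |a-a_0|\le\eta,\ |x-x_0|\le\eta,\ x+t\,z\circ a\in B'\text{ for }|t|\le N\}
\]
therefore projects onto a neighbourhood of $a_0$ in $\mathbb A$. Also $L_{z,N}(\Theta')\subset B'$ is $\mathcal H^s$-null.

Given $\Theta\in\mathcal K$, choose a finite $\eta$-net of points $(a_0,x_0)\in\Theta$ whose associated neighbourhoods cover $\mathbb A$. The union of the corresponding sets $\Theta'$ belongs to $\mathcal G_{z,N,s}$ and is within $3\eta$ of $\Theta$. This proves density.

By Baire's theorem some $\Theta$ lies in $\mathcal G_{z,N,s}$ for all $z$, all $N$, and all $s\in\{k\}\cup\{\kappa_k+1/j:j\ge1\}$. Put $Z=\bigcup_{z,N}L_{z,N}(\Theta)$. This set is closed, because $\Theta$ is compact and $|z\circ a|=1$. It is null, has dimension at most $\kappa_k$, and contains a star for every $a$. Its dimension is exactly $\kappa_k$ because it contains a line in every direction. By Theorem \ref{thm:star}, the density $\pi_{\R^k\setminus Z}$ has the required properties.
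\end{proof}

The Kakeya conjecture is the statement $\kappa_k=k$. It was proved for $k=2$ by Davies (1971) and for $k=3$ by Wang and Zahl (2025). The preprint OpenAI (2026) treats $k=4$, and Kulkarni (2026) reports a further manuscript settling all $k$. The proof above uses none of these. Wherever $\kappa_k=k$, every closed zero set of less than full dimension is harmless for almost all scales.

\section{Additive TMCMC for analytic targets and an arbitrary law of $\e$}

A zero set that contains stars is also harmless if the target is smooth enough. In this section $G$ is any probability law on $(0,\infty)$, and $\mu$ is the law of $\pm\e$ with an independent fair sign.

\begin{definition}[Spread out]
The law $\mu$ is spread out if one of its convolution powers is not singular with respect to Lebesgue measure.
\end{definition}

\begin{definition}[Denjoy--Carleman classes]
Let $(M_n)$ be a positive log-convex sequence. The class $\mathcal C_M$ consists of the smooth $f$ such that, on each compact set, $|\partial^\alpha f|\le AB^{|\alpha|}\alpha!\,M_{|\alpha|}$ for some $A,B$ and all $\alpha$. It is \emph{quasianalytic} if, on connected open sets, its members are determined by their Taylor series at any one point.
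\end{definition}

By the Denjoy--Carleman theorem, $\mathcal C_M$ is quasianalytic exactly when $\sum_nM_n/((n+1)M_{n+1})=\infty$. The choice $M_n\equiv1$ gives the real analytic functions. We consider targets
\begin{equation}\label{eq:target}
\pi=h\prod_{i=1}^r|f_i|^{\beta_i},\qquad\beta_i>0,
\end{equation}
where the $f_i:\R^k\to\R$ are nonzero members of a quasianalytic class $\mathcal C_M$, and $h$ is Borel and bounded above and away from zero on compact sets. The case $r=0$ is that of DB. At a zero of $f_i$, some derivative $\partial^\alpha f_i$ vanishes and has nonzero gradient. So $Z$ lies in countably many hypersurfaces and is null.

\subsection{Removing the positivity assumptions}

We use resolution of singularities in the following form (Bierstone and Milman, 2004, Section 4 and Theorem 5.9). The union $\mathcal C$ of the classes defined by the shifted sequences $(M_{n+j})_n$, $j\ge0$, is quasianalytic and closed under differentiation and composition. Given finitely many nonzero functions in $\mathcal C(\R^k)$ and a point $x_0$, there is a proper surjective $\mathcal C$-map $\sigma$ from a $\mathcal C$-manifold onto a neighbourhood of $x_0$ with the following property. Near each point, in suitable coordinates, the ideal generated by the pulled-back functions is generated by one monomial. The division step in the next proof follows Bierstone, Milman and Valette (2015, Section 5).

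\begin{lemma}\label{lem:remez}
Let $\pi$ be as in \eqref{eq:target}, let $E$ be compact and $v\in D$, and let $\mu_0$ be a finite nonatomic measure on $\R$ with compact support. Then
\[
\lim_{\delta\to0}\ \sup_{x\in E}\ \mu_0\{t:\ m(x,x+tv)<\delta\}=0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:target} it suffices to prove this, for each $f=f_i$, with the set $\{t:|f(x+tv)|<\delta|f(x)|\}$. Suppose that it fails. Then there are $x_n\to x_0$ and $\delta_n\to0$ along which the measures of these sets stay bounded away from zero.

Put $f^t(x)=f(x+tv)$. The ring of formal power series is Noetherian. So the ideal generated by the Taylor series at $x_0$ of all the $f^t$ is generated by those of finitely many, say $f^{t_1},\ldots,f^{t_l}$. Take $\sigma$ for these functions. By properness, after passing to a subsequence, $x_n=\sigma(y_n)$ with $y_n$ convergent. Use coordinates $y$ on a cube centred at the limit, in which the $f^{t_i}\circ\sigma$ generate the ideal $(y^\alpha)$.

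For every $t$, the Taylor series of $f^t\circ\sigma$ at $0$ is divisible by $y^\alpha$. So for $q<\alpha_j$, the restriction of $\partial_j^q(f^t\circ\sigma)$ to $\{y_j=0\}$ has zero Taylor series at $0$. It vanishes identically by quasianalyticity. Taylor's formula with integral remainder now gives
\[
f(\sigma(y)+tv)=y^\alpha H(y,t),
\]
with $H$ smooth in $(y,t)$.

The function $\alpha!\,H(0,t)=\partial_y^\alpha(f^t\circ\sigma)(0)$ is a finite linear combination of the functions $(\partial^\beta f)(x_0+tv)$, so it lies in $\mathcal C(\R)$. It is nonzero at some $t_i$, because $y^\alpha$ belongs to the ideal generated by the $y^\alpha H(y,t_i)$. Hence its zeros are isolated, and they form a $\mu_0$-null set.

Finally, $|f(x_n+tv)|<\delta_n|f(x_n)|$ implies $|H(y_n,t)|<\delta_n|H(y_n,0)|$. If $H(0,t)\ne0$, this fails for all large $n$. Dominated convergence gives a contradiction.
\end{proof}

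\begin{theorem}\label{thm:analytic}
Let $\pi$ be as in \eqref{eq:target}, and let $a$, $(p_v)$ and $G$ be arbitrary. The following are equivalent.
\begin{enumerate}
\item[(a)] The chain is $\lambda$-irreducible.
\item[(b)] Some set of positive Lebesgue measure is small.
\item[(c)] The chain is $\lambda$-irreducible and aperiodic, and every compact set is small.
\item[(d)] $\mu$ is spread out.
\end{enumerate}
If $G$ has an almost everywhere positive density, every compact set is small in $2k$ steps. No set of positive measure is ever small in fewer than $k$ steps.
\end{theorem}

\begin{proof}
Clearly (c) implies (a) and (b).

Suppose that (d) fails. Then a single null set $N_0\subset\R$ carries all the powers $\mu^{*j}$, $j\ge0$. By \eqref{eq:dom}, every $K^n(x,\cdot)$ is carried by the null set $\{y:y_1\in x_1+a_1N_0\}$. So (a) fails, and (b) fails by Lemma \ref{lem:basic}(ii). Similarly, for $n<k$ and any $G$, the measure $K^n(x,\cdot)$ is carried by finitely many proper flats. This proves the last assertion.

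Now assume (d), and fix a closed ball $E$ of positive radius. Let $\mu_L$ be the nonatomic part of $\mu$ restricted to $[-L,L]$. Convolution with atoms and passage to increasing limits both preserve singularity. So some power $\mu_L^{*j}$ dominates a measure with a bounded, even, nonzero density $u\ge0$. The function $u*u$ is continuous and positive at $0$. Hence, on any prescribed bounded interval, a suitable power $\mu_L^{*l}$ dominates a positive multiple of Lebesgue measure.

Choose a basis of $\R^k$ from $D$, and let $w_1,\ldots,w_n$, with $n=kl$, list each of its members $l$ times. Put $s(t)=\sum_jt_jw_j$. For suitable $l$ and $c>0$, the image of $\mu_L^{\otimes n}$ under $s$ satisfies
\begin{equation}\label{eq:prop}
s_*\mu_L^{\otimes n}\ge c\,\lambda|_{(E-E)\setminus N},\qquad\lambda(N)\le\lambda(E)/8,
\end{equation}
indeed with $N$ empty. If $G$ has an almost everywhere positive density, then \eqref{eq:prop} holds with $l=1$, with $L$ large and $c$ small.

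For $x\in E$ put $x_j=x+\sum_{i\le j}t_iw_i$. These points stay in a fixed compact set. Call $t$ \emph{good} if $m(x_{j-1},x_j)\ge\delta$ for all $j$. By Lemma \ref{lem:remez} and Fubini's theorem, we can choose $\delta>0$, independent of $x$, such that the other $t$ have mass at most $c\lambda(E)/16$. The absolutely continuous part of their image under $t\mapsto x+s(t)$ then has density above $c/2$ on a set of measure at most $\lambda(E)/8$.

By \eqref{eq:prop}, the image of the good $t$ therefore dominates $(c/2)\lambda|_{A_x}$ for a Borel set $A_x\subset E$ with $\lambda(A_x)\ge\frac34\lambda(E)$. By \eqref{eq:m},
\[
K^n(x,\cdot)\ge c'\lambda|_{A_x},\qquad c'=(p\delta)^nc/2 .
\]
For $x,x'\in E$ we have $\lambda(A_x\cap A_{x'})\ge\lambda(E)/2$, so $K^n(x',A_x)\ge c'\lambda(E)/2$. Let $\pi^*=\sup_E\pi$. For Borel $B\subset E$, detailed balance gives
\[
K^{2n}(x,B)\ge\frac{c'}{\pi^*}\int_{A_x}\pi(y)K^n(y,B)\,dy
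=\frac{c'}{\pi^*}\int_B\pi(x')K^n(x',A_x)\,dx'
\ge\frac{c'^2\lambda(E)}{2\pi^*}\,\pi(B).
\]
So $E$ is small in $2n$ steps, which is $2k$ when $l=1$. Since $E$ is arbitrary and $\pi>0$ almost everywhere, the chain is $\lambda$-irreducible. It is aperiodic by Lemma \ref{lem:basic}(i).
\end{proof}

\subsection{Necessity of quasianalyticity}

\begin{theorem}\label{thm:nonqa}
Suppose that $\mathcal C_M$ is not quasianalytic. For each $a$ there is an almost everywhere positive density $\pi\in\mathcal C_M$ for which $B_1$ is not small, whatever $(p_v)$ and $G$ are.
\end{theorem}

\begin{proof}
Let $x_n=(1/n,0,\ldots,0)$ and
\[
Z=\St(0)\cup\bigcup_{n\ge1}\{y\in\St(x_n):\ |y-x_n|\ge1/n\}.
\]
This set is closed and null. It contains no $x_n$, since no $v\in D$ is parallel to the first axis.

Suppose that $\pi$ vanishes exactly on $Z$. From $x_n$, every proposal with $\e|a|\ge1/n$ is rejected. So $K^j(x_n,\{x_n\})\to1$ for each $j$, and by Lemma \ref{lem:basic}(ii) the ball $B_1$ is not small.

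It remains to find such a $\pi$ in $\mathcal C_M$. Let $b_0\ge b_1\ge\cdots$ be positive and summable. By H\"ormander (1990, Theorem 1.3.5), there is a smooth probability density $u$ supported in $[0,\sum b_j]$ with $|u^{(n)}|\le2^n/(b_0\cdots b_n)$. Take $b_0=\rho$ and $b_j=\min\{\rho,M_{j-1}/(jM_j)\}$. Then $\sum b_j\to0$ as $\rho\to0$, and $|u^{(n)}|\le A_\rho2^nn!\,M_n$.

By log-convexity, $\phi(x)=\prod_iu(x_i)$ satisfies $|\partial^\alpha\phi|\le A'_\rho2^{|\alpha|}\alpha!\,M_{|\alpha|}$. Choose countably many translates of such functions, supported off $Z$, whose positivity sets cover $\R^k\setminus Z$. Their sum with sufficiently small positive coefficients is integrable and lies in $\mathcal C_M$. Normalizing it gives $\pi$.
\end{proof}

\section{Comparison with earlier results}

The theorem of DB is the analogue for TMCMC of the small set theorem of Roberts and Tweedie (1996) for proposals with a density on $\R^k$. DB write out the proof for $k=2$. Their statement, for every $k$, is contained both in the case $\Omega=\R^k$ of Theorem \ref{thm:star} and in the case $r=0$ of Theorem \ref{thm:analytic}. Dey and Bhattacharya (2013) use it to study geometric ergodicity for positive super-exponential targets, and prove a version for multiplicative moves. As regards small sets, all of these give sufficient conditions only.

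The closest work on constrained targets is that of Diaconis, Lebeau and Michel (2012). They treat the uniform law on a convex polytope with finitely many directions, under a condition that the directions lead away from each face. Roberts and Rosenthal (1998) prove uniform ergodicity of the Gibbs sampler for the uniform law on a bounded region with $C^2$ boundary. Theorem \ref{thm:main} assumes nothing about the support or the density. The proofs of Theorems \ref{thm:main} and \ref{thm:star} use only that $D$ is a finite symmetric spanning set of nonzero vectors, so they also cover random-scan random walk Metropolis-within-Gibbs. Unlike Diaconis, Lebeau and Michel, we give no explicit rates.

Several ideas used above have earlier sources. Trapping in lower-dimensional subspaces appears in the study of Harris recurrence by Roberts and Rosenthal (2006). Condition (C2) is modelled on conductance (Lawler and Sokal, 1988), but it is measured on flats, which have $\pi$-measure zero. Being spread out is the classical regularity condition for random walks without rejection (Meyn and Tweedie, 1993, Chapter 6).

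\section{Examples}

In these examples $g>0$ almost everywhere.

\begin{itemize}
\item[(i)] Consider the repulsive density $\pi(x)\propto e^{-|x|^2/2}\prod_{i<j}|x_i-x_j|^\beta$, with $\beta>0$, $k\ge3$ and equal scales. Every sign vector has two equal entries, so $\St(0)\subset Z$. By Theorem \ref{thm:star}, some continuous density with this zero set fails (P). For $\pi$ itself, Theorem \ref{thm:analytic} shows that every compact set is small in $2k$ steps.

\item[(ii)] Condition (c) of Theorem \ref{thm:star} holds for orthants, for axis-parallel boxes and for connected $C^1$ domains, because at each boundary point some $v\in D$ points inside. So on a bounded set of this kind, the chain is uniformly ergodic for every admissible target.

\item[(iii)] Let $\Omega=\{x:x_i>0,\ \sum x_i<1\}$ with $k\ge3$, and suppose that $a_1$ is the smallest scale. A move from the vertex $(1,0,\ldots,0)$ that stays in $\overline\Omega$ needs $v_i=a_i$ for $i\ge2$ and $\sum v_i\le0$, which is impossible. So the flux out of a point tends to zero as the point approaches this vertex. Hence (P) fails for every target with this $\Omega$.

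\item[(iv)] It is not enough to check (C2) at points. Let $k=3$ and $v_0\in D$. Take an open triangle $\Delta\subset v_0^\perp$ with a vertex at $0$, whose closed angle there contains the projection of no $v\in D\setminus\{\pm v_0\}$. Let $\pi$ be uniform on the prism $\Omega=\Delta+(-1,1)v_0$. Then (C1) holds, and the moves $\pm v_0$ keep the rejection probability bounded away from one. However, the flux out of the segment $y+(-1,1)v_0$ tends to zero as $y\to0$ in $\Delta$. So (P) fails.
\end{itemize}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy--Carleman classes. \emph{Selecta Math.} 10, 1--28.
\item Bierstone, E., Milman, P. D. and Valette, G. (2015). Arc-quasianalytic functions. \emph{Proc. Amer. Math. Soc.} 143. arXiv:1401.7683.
\item Chang, A., Cs\"ornyei, M., H\'era, K. and Keleti, T. (2018). Small unions of affine subspaces and skeletons via Baire category. \emph{Adv. Math.} 328.
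\item Davies, R. O. (1971). Some remarks on the Kakeya problem. \emph{Proc. Cambridge Philos. Soc.} 69.
\item Dey, K. K. and Bhattacharya, S. (2013). On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions. arXiv:1312.0915.
\item Diaconis, P., Lebeau, G. and Michel, L. (2012). Gibbs/Metropolis algorithms on a convex polytope. \emph{Math. Z.} 272.
\item Dutta, S. and Bhattacharya, S. (2013). Supplement to ``Markov chain Monte Carlo based on deterministic transformations''. arXiv:1306.6684.
\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item Keleti, T. and M\'ath\'e, A. (2022). Equivalences between different forms of the Kakeya conjecture and duality of Hausdorff and packing dimensions for additive complements. arXiv:2203.15731.
\item K\"orner, T. W. (2003). Besicovitch via Baire. \emph{Studia Math.} 158.
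\item Kulkarni, N. (2026). A Kakeya estimate for sticky sets using a planebrush. arXiv:2611.41538.
\item Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans. Amer. Math. Soc.} 309.
\item Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
\item OpenAI (2026). Every four-dimensional Kakeya set has full Hausdorff dimension. Preprint, github.com/openai/math.
\item Roberts, G. O. and Rosenthal, J. S. (1998). On convergence rates of Gibbs samplers for uniform distributions. \emph{Ann. Appl. Probab.} 8, 1291--1302.
\item Roberts, G. O. and Rosenthal, J. S. (2006). Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. \emph{Ann. Appl. Probab.} 16.
\item Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83.
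\item Wang, H. and Zahl, J. (2025). Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655.
\end{list}

\end{document}
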